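# Locally Minimax Estimation of Arbitrary Functions of a Covariance Matrix Using a Single Nonlinear Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized linear discriminant analysis (RLDA) uses the covariance matrix $\Sigma$ through a function $g(\Sigma)$, such as a square root, an inverse or a regularized inverse. We determine, up to constant factors, how accurately $g(\Sigma)$ can be estimated in operator norm from $n$ Gaussian observations in dimension $p$. The matrix $\Sigma$ is arbitrary, and $g$ need not even be continuous. The answer is an explicit formula in the eigenvalues of $\Sigma$ and the scalar increments of $g$, with no logarithmic loss. It is attained by $g(\hat\Sigma)$, where $\hat\Sigma$ is a tuning-free nonlinear estimator that does not depend on $g$. No estimator does better in order, even on the set of matrices that are as close to $\Sigma$ as the sample covariance matrix is. For $n/2<p<2n$, our two bounds match provided that $g$ is regularized near zero. For all other dimensions they match without this condition. We also give an example in which the proposed estimator is consistent and every linear shrinkage estimator is not.

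## I. Introduction

Ever since Fisher [1], discriminant analysis has required functions of the covariance matrix. The Bayes rule needs $\Sigma^{-1}$, whitening needs $\Sigma^{-1/2}$, and RLDA needs $(\Sigma+\gamma I)^{-1}$. Mahadi *et al.* [2] added the filter $h_\gamma(t)=t/(t+\gamma)^2$. They derive it from a bounded-uncertainty model [3], in which the estimate of $\Sigma^{1/2}$ has operator-norm error at most $\alpha$, and they observe that $\alpha$ is unknown. They also recommend estimating the inverse directly instead of inverting an estimate. Their construction raises three questions. How large must the operator-norm error in $g(\Sigma)$ be? Does each $g$ need its own estimator? Is a nonlinear estimator necessary?

Shrinkage theory addresses related questions asymptotically. Linear [4] and nonlinear [5], [6] rules are available for the covariance and precision matrices, and other rules are tailored to classification [7] or to matrix functions under Frobenius loss [8]. Optimal rules for operator-norm losses are known in the spiked model [9]. In these works the rule changes with the target.

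In finite samples, Koltchinskii and Lounici [10] found the order of $\|S-\Sigma\|$ for the sample covariance matrix $S$; see [11] for precise asymptotics. Their bound transfers to operator Lipschitz functions, as in the theory of smooth functionals [12]. The transfer requires smoothness, since a Lipschitz function need not be operator Lipschitz [13]. It also ignores where in the spectrum $g$ varies. Relative perturbation bounds [14] capture such effects for eigenvalues and spectral projectors. To our knowledge, neither the optimal error nor an optimal estimator was known for general $g$ and $\Sigma$.

This paper makes the following contributions:

- We construct one nonlinear estimator $\hat\Sigma$ and bound $\|g(\hat\Sigma)-g(\Sigma)\|$ for arbitrary $g$, $\Sigma$ and $p$.
- We prove a matching local minimax lower bound over all estimators.
- We evaluate the optimal error for powers, regularized inverses, the logarithm and spectral projectors.
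- We show that linear shrinkage cannot attain it.

Section II gives the model and the benchmark. Section III presents the estimator and the two main theorems. Section IV evaluates them in examples, and Section V concludes. The main proofs are in the appendices.

### A. Notations

The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the semidefinite order $\preceq$. The standard basis vectors are $e_k$. We abbreviate $A+tI$ to $A+t$. For $x,y>0$,
$$|x:y|=|\log(x/y)|,\qquad D(x,y)=\frac{|x-y|}{\sqrt{xy}}\ \ge\ |x:y|.$$
A failure probability $\beta\in(0,1/2)$ is fixed throughout. Unless stated otherwise, the positive constants $C,c$ depend only on $\beta$, and $x\asymp y$ means $cy\le x\le Cy$.

## II. Background

### A. Regularized Linear Discriminant Analysis

Consider two Gaussian classes with common covariance matrix $\Sigma\succ0$ and $n+2$ training observations. Given the sample means $m_0,m_1$ and a matrix $H$, RLDA assigns to a point $x$ the score
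$$\left(x-\tfrac12(m_0+m_1)\right)^TH(m_0-m_1).$$
If $H$ estimates $g(\Sigma)$, then $\|H-g(\Sigma)\|$ is the largest resulting error in this bilinear form over unit vectors. This is the loss we study.

The pooled sample covariance matrix can be written as
$$S=XX^T,\qquad X=n^{-1/2}\Sigma^{1/2}Z,$$
where $Z\in\mathbb R^{p\times n}$ has independent standard Gaussian entries. Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $\Sigma$. Write $S=\sum_j\lambda_ju_ju_j^T$ with $\lambda_1\ge\dots\ge\lambda_p$, and put $q=\min(p,n)$.

The function $g$ is any Borel function that is bounded on compact subsets of $(0,\infty)$. If $p>n/2$, it must also be defined and bounded on $[0,1]$.

### B. The Local Benchmark

Define the effective dimension and the noise floor by
$$N(t)=\operatorname{tr}[\Sigma(\Sigma+t)^{-1}],\qquad 
\tau=\tau(\Sigma)=\begin{cases}0,&p\le n/2,\\ n^{-1}\sum_{j>n/4}\sigma_j,&p>n/2.\end{cases}$$
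Put $s_j=\max(\sigma_j,\tau)$ and $\delta_j=\sqrt{N(s_j)/n}$. Let $\mathcal N_L(\Sigma)$ be the set of matrices $A\succeq0$ that satisfy $\tau(A)\le L\tau$ and
$$L^{-1}(\Sigma+\tau)\preceq A+\tau\preceq L(\Sigma+\tau),\tag{1}$$
$$\|(\Sigma+s_j)^{-1/2}(A-\Sigma)(\Sigma+s_j)^{-1/2}\|\le L\delta_j\qquad(j\le q).\tag{2}$$

For a constant $L$, the matrix $S$ belongs to this set with probability at least $1-\beta$ (Lemma 3). The set thus consists of the matrices that are, at every scale, as close to $\Sigma$ as the standard bounds place $S$. For fixed $p$, its relative radius is of order $n^{-1/2}$. Our benchmark is the best estimator that knows $g$ and is told that the true matrix lies in such a set.

## III. The Proposed Nonlinear Estimator

For $t>0$, let
$$\hat N(t)=\sum_i\frac{\lambda_i}{\lambda_i+t},\qquad \eta(t)=8\sqrt{\hat N(t)/n},$$
$$\chi(t)=\frac1n\sum_i\frac{\lambda_i(\lambda_i-t)}{\max\{(\lambda_i-t)^2,\ \eta(t)^2\lambda_it\}}.$$
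The proposed estimator is
$$\hat\Sigma=\sum_j\phi(\lambda_j)u_ju_j^T,\qquad 
\phi(t)=\frac{t}{\max\{1-\chi(t),\,1/4\}},\qquad\phi(0)=0.\tag{3}$$

### A. Interpretation of the Proposed Estimator

Without the truncation, $\chi(t)$ would equal $n^{-1}\operatorname{tr}[S(S-t)^{-1}]$. The error estimator of [2] uses this trace at $t=-\gamma$. Here it is evaluated inside the spectrum.

Dividing by one minus this trace removes the bias caused by eigenvalue repulsion. The correction goes back to Lawley [15] and is standard for isolated spikes [16]. In (3), it is exact for distant eigenvalues and is truncated at a relative distance $\eta(t)$ determined by the data.

### B. Definitions

Table I defines the quantities that enter the error, for $j,k\le q$. The constant $K$ is fixed in Theorem 1.

**Table I. Definitions**

| Symbol | Definition |
|---|---|
| $W_j(a)$ | $\{t>0:\lvert t:s_j\rvert\le a\delta_j\}$, with $W_j=W_j(K)$ |
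| $d_j$ | the number of $k\le q$ with $s_k\in W_j$ |
| $\omega_j(\epsilon)$ | $\sup\{\lvert g(x)-g(y)\rvert:\ x,y\in W_j,\ \lvert x:y\rvert\le\epsilon\}$ |
| $\Delta_{jk}$ | $\sup\{\lvert g(x)-g(y)\rvert:\ x\in W_j,\ y\in W_k\}$ |
| $\rho_{jk}$ | $[D(s_j,s_k)+\min(\delta_j,\delta_k)]^{-1}$ |
| $c_{jk}$ | $\rho_{jk}\Delta_{jk}$ for $j\ne k$, with $c_{jj}=0$ |

For $u\ge0$, set
$$v_j(u)=\omega_j\!\left(\sqrt{\frac{d_j+u}{n}}\right)+\sqrt{\frac{\sum_kc_{jk}^2+u\max_kc_{jk}^2}{n}}.$$
The first term is the cost of not resolving the eigenvalues near $s_j$. The second is the cost of not knowing the $j$th eigenvector. Finally, let
$$V=\max_{\emptyset\ne J\subseteq\{1,\dots,q\}}\ \min_{j\in J}v_j(\log|J|),\qquad 
V_0=\sup_{0\le x\le\tau}|g(x)-g(\tau)|,\tag{4}$$
with $V_0=0$ when $\tau=0$. The argument $\log|J|$ accounts for the largest of many comparable errors.

### C. Finite-Sample Performance

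**Theorem 1.** There are constants $K,C,n_*$, depending only on $\beta$, such that for all $n\ge n_*$ and all $p$, $\Sigma$ and $g$,
$$\mathbb P\left\{\|g(\hat\Sigma)-g(\Sigma)\|\le C(V+V_0)\right\}\ge1-\beta.$$

*Proof:* See Appendix B.

### D. The Matching Lower Bound

**Theorem 2.** There are constants $K',c,n_*$, depending only on $\beta$, with the following property for all $n\ge n_*$ and all $p$, $\Sigma$ and $g$. Let $\hat G$ be any estimator based on $n+2$ independent centered Gaussian observations. It may depend on $\Sigma$ and $g$. Then there is a covariance matrix $\Sigma'\in\mathcal N_{K'}(\Sigma)$ such that
$$\mathbb P_{\Sigma'}\left\{\|\hat G-g(\Sigma')\|\ge cV\right\}\ge\frac18.$$
If $p\le n/2$ or $p\ge2n$, then $V$ can be replaced by $V+V_0$.

*Proof:* See Appendix C.

Estimating $g(\Sigma)$ directly therefore gains at most a constant factor, in the local minimax sense, over estimating $\Sigma$ once by (3) and applying $g$.

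*Remark 1.* For $n/2<p<2n$, we do not claim that $V_0$ is necessary. However, (11) below shows that the oscillation of $g$ on $[\tau,2\tau]$ is at most $CV$. The theorems thus match for every $p$ if the oscillation of $g$ on $[0,\tau]$ is at most a constant times its oscillation on $[\tau,2\tau]$. This covers positive powers and $(t+\gamma)^{-1}$ with $\gamma\ge\tau$.

### E. Summary and Computational Complexity

One computes the eigendecomposition of $S$, replaces each $\lambda_j$ by $\phi(\lambda_j)$, and applies $g$. The correction takes $O(q^2)$ operations and is computed once for all targets.

## IV. Performance Evaluation

### A. Regular Functions

**Corollary 1.** Suppose that $g$ is continuously differentiable on $(0,\infty)$ and that $B^{-1}\le g'(x)/g'(y)\le B$ whenever $1/2\le x/y\le2$. Let
$$\ell_{jk}=\frac{|g(s_j)-g(s_k)|}{D(s_j,s_k)},$$
with $\ell_{jk}=s_j|g'(s_j)|$ if $s_j=s_k$. Let $\ell_i^*$ be the $i$th largest row maximum of this $q\times q$ array. Then, with constants that also depend on $B$,
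$$\sqrt n\,V\asymp\max_j\Big(\sum_k\ell_{jk}^2\Big)^{1/2}+\max_i\ell_i^*\sqrt{\log i}.$$

*Proof:* If $s_j/s_k\in[1/2,2]$, then $\Delta_{jk}\asymp\ell_{jj}/\rho_{jk}$. Otherwise, $\Delta_{jk}\asymp|g(s_j)-g(s_k)|$ and $1/\rho_{jk}\asymp D(s_j,s_k)$. Hence $c_{jk}\asymp\ell_{jk}$ for $j\ne k$. Also, $\omega_j(\epsilon)\asymp\ell_{jj}\min(\epsilon,\delta_j)$ and $d_j\ell_{jj}^2\le C\sum_k\ell_{jk}^2$. It follows that
$$nv_j(u)^2\le C\Big(\sum_k\ell_{jk}^2+u\max_k\ell_{jk}^2\Big).$$
By Lemma 1(c), the reverse bound holds when $u\le j$. This condition is met after deleting the $\lfloor|J|/2\rfloor$ smallest indices of $J$ in (4), which changes $\log|J|$ by at most $\log2$. ∎

Table II lists the resulting orders. Indices run up to $q$, constants may depend on the exponent $a$, and $d$ is the largest number of eigenvalues in an interval $[t,2t]$.

**Table II. Optimal operator-norm errors**

| Target | Range | Order |
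|---|---|---|
| $\Sigma^a$, $a\ge1/2$ | all $p$ | $s_1^{a-1/2}\sqrt{\operatorname{tr}\Sigma/n}$ |
| $\Sigma^a$, $0<a<1/2$ | all $p$ | $\max_js_j^a\sqrt{j/n}$ |
| $\Sigma^{-1/2}$ | $p\le n/2$ | $\sqrt{\operatorname{tr}\Sigma^{-1}/n}$ |
| $(\Sigma+\gamma)^{-1}$ | all $p$, $\gamma\ge\tau$ | $\sqrt{\max_jh_\gamma(s_j)\sum_jh_\gamma(s_j)/n}$ |
| $\log\Sigma$ | $p\le n/2$ | $\sqrt{(d+\log p)/n}$ |

The entries follow from Corollary 1 and Remark 1, as we now check.

- **Powers with $a\ge1/2$.** For $a>0$ and $s_j\ge s_k$, we have $\ell_{jk}\asymp s_j^{a-1/2}s_k^{1/2}$. For $a\ge1/2$, the first row dominates, and $s_j\log j\le\sum_{k\le q}s_k\asymp\operatorname{tr}\Sigma$. Taking $a=1/2$ gives the smallest attainable order of the radius $\alpha$ in [2].

- **Powers with $a<1/2$.** Put $R=\max_js_j^a\sqrt j$. At most $R^2t^{-2a}$ of the $s_k$ exceed $t$. Summing over dyadic intervals bounds every row norm by $CR$, and the $j$th row maximum is at most $CR/\sqrt j$. Conversely, $[t,2t]$ contains at most $CnV^2t^{-2a}$ of the $s_k$. Summing this bound gives $R\le C\sqrt nV$.

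- **Whitening.** Since $D(1/x,1/y)=D(x,y)$, the square-root calculation applies to $\Sigma^{-1}$.

- **Regularized inverse.** Here $\ell_{jk}^2=h_\gamma(s_j)h_\gamma(s_k)$, and the logarithmic term is dominated by the largest row norm. Since $|h_\gamma'(t)|\le(t+\gamma)^{-2}$, the same expression is an upper bound for the target $\Sigma(\Sigma+\gamma)^{-2}$ of [2].

- **Logarithm.** Here $\ell_{jk}=|s_j:s_k|/D(s_j,s_k)$. It equals one on the diagonal and decays exponentially in $|s_j:s_k|$.

### B. Spectral Projectors

Let $r<q$, and suppose that $|s_r:s_{r+1}|\ge C\delta_r$ for a large enough $C$. By Lemma 1(a), a threshold separates $W_1,\dots,W_r$ from the other windows. Let $g$ be the indicator of exceeding this threshold. Then $g(\Sigma)$ projects onto the leading $r$ eigenvectors, and $\omega_j=V_0=0$.

Rows $r$ and $r+1$ of $(c_{jk})$ dominate the others and contain all the row maxima, up to constants. The squared optimal error is therefore
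$$V^2\asymp\frac1n\sum_{r<k\le q}\frac{s_rs_k}{(s_r-s_k)^2}+\frac1n\sum_{j\le r}\frac{s_js_{r+1}}{(s_j-s_{r+1})^2}.$$

### C. Comparison with Linear Estimators

**Corollary 2.** Let $p=\lfloor n/2\rfloor$ and $\sigma_j=2^{-j}$. For large $n$, with probability at least $1-2\beta$,
$$\|\log\hat\Sigma-\log\Sigma\|\le C\sqrt{\frac{\log n}{n}},\qquad 
\inf_{a>0,\ b\ge0}\|\log(aS+b)-\log\Sigma\|\ge\frac18.$$

*Proof:* The first bound is in Table II. Assume that it holds and that $S\in\mathcal N_L(\Sigma)$, so that $\lambda_j\asymp2^{-j}$. The kernel in Lemma 2 satisfies $|\kappa_\eta(x)-1_{x>1}|\le C\min(x,1/x)/\eta$. Since $\eta(\lambda_j)\ge c/\sqrt n$, we get $\chi(\lambda_j)=j/n+o(1)$ uniformly in $j$.

By Weyl's inequality, $\phi(\lambda_j)=\sigma_{\pi(j)}(1+o(1))$ for a permutation $\pi$, and necessarily $|\pi(j)-j|\le C$. Thus $\lambda_j=\sigma_{\pi(j)}(1-\pi(j)/n)(1+o(1))$. As the $\lambda_j$ are ordered, $\pi$ is the identity.

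Suppose that $aS+b$ has error $r\le1$. Then $|(a\lambda_j+b):\sigma_j|\le r$ for all $j$. Taking $j=p$ gives $b\le e\sigma_p$. Taking $j=1$ and $j=\lfloor n/4\rfloor$ then gives $2r\ge\log(4/3)-o(1)$. ∎

## V. Conclusion

We have determined the local minimax operator-norm error for general functions of a Gaussian covariance matrix and shown that one nonlinear estimator attains it. The results concern a fixed function and hold up to constants, which we have not optimized. They do not assert optimality of the misclassification rate. Functions that vary mostly below the noise floor remain open in the range $n/2<p<2n$.

## Appendix A: Mathematical Tools

By orthogonal equivariance, we take $\Sigma$ to be diagonal.

**Lemma 1.**

(a) For $s,t>0$, $N(s)\le\max(1,t/s)N(t)$. In particular, $s_j\asymp s_k$ implies $\delta_j\asymp\delta_k$.

(b) If $\tau>0$, then $s_j\le4\tau$ for $j>n/2$, and $s_j\le8\tau$ for $j>3n/8$.

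(c) For positive $t\ge\tau$,
$$N(t)\le\frac{5n}4,\qquad\frac\tau t\le\frac{8N(t)}n,\qquad\sum_{k\le q}\frac{s_k}{s_k+t}\le9N(t).$$
Consequently, for $j\le q$, we have $\delta_j\le2$, $\tau\le16\delta_js_j$, $j\le18n\delta_j^2$ and $d_j\le Cn\delta_j^2$.

(d) We have $\rho_{jk}\le C/\delta_j$ and $\sum_k\rho_{jk}^2\le Cn$. If $x\in W_j(a)$ and $y\in W_k(a)$, then $D(x,y)+\min(\delta_j,\delta_k)\asymp1/\rho_{jk}$, with constants depending on $a$.

*Proof:* Part (a) holds term by term. Part (b) follows from $(j-n/4)\sigma_j\le n\tau$.

Part (c) is immediate if $\tau=0$. Otherwise, $N(t)\le n/4+n\tau/t$. Also $N(\tau)\ge n/8$: either more than $n/4$ eigenvalues are at least $\tau$, or the indices $j>n/4$ contribute at least $n/2$. Part (a) now gives the second inequality, and $s_k\le\sigma_k+\tau$ gives the third.

For (d), note that $\rho_{jk}^2\le C\delta_j^{-2}\min(1,s_k/s_j)$, and sum using (c). If $|s_j:s_k|$ exceeds a large constant, both sides of the last claim are comparable to $D(s_j,s_k)$. Otherwise, $\delta_j\asymp\delta_k$ and $D$ is comparable to logarithmic distance, so the triangle inequality applies. ∎

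**Lemma 2.** For $0<\eta\le8$, the function
$$\kappa_\eta(x)=\frac{x(x-1)}{\max\{(x-1)^2,\eta^2x\}},\qquad x\ge0,$$
has total variation at most $C/\eta$. The function $\chi$ is locally Lipschitz, and almost everywhere
$$|\chi(t)|\le C\eta(t),\qquad
\left|\frac{\partial\chi(t)}{\partial\lambda_i}\right|\le\frac{C}{\hat N(t)(\lambda_i+t)},\qquad|t\chi'(t)|\le C.\tag{5}$$
The constants are absolute. If at most $n/2$ of the $\lambda_i$ exceed $t$, then $\chi(t)\le3/4$.

*Proof:* The kernel equals $(x-1)/\eta^2$ on an interval around $1$, and $x/(x-1)$ elsewhere. It has three monotone pieces, and
$$|\kappa_\eta(x)|\le\frac{Cx}{\eta(1+x)},\qquad|\partial_x\kappa_\eta|\le\frac C{\eta^2(1+x)},\qquad|\eta\,\partial_\eta\kappa_\eta|\le2|\kappa_\eta|.$$
Now $\chi(t)=n^{-1}\sum_i\kappa_{\eta(t)}(\lambda_i/t)$, $n\eta^2=64\hat N$ and $|\partial\hat N/\partial\lambda_i|\le(\lambda_i+t)^{-1}$. This proves the first two bounds in (5). The third follows from the second, because $\chi$ is homogeneous of degree zero in $(t,\lambda)$.

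Finally, $\kappa_\eta\le(1+1/\eta)1_{x>1}$, and at most $2\hat N(t)$ eigenvalues exceed $t$. Under the stated condition, $\chi\le1/2+2\hat N/(n\eta)\le3/4$. ∎

We use two standard facts [17] about a standard Gaussian $m\times n$ matrix $\Gamma$. If $m\le n$, its singular values lie within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$. For any $m$ and any fixed $A$,
$$\mathbb E\|A\Gamma\|\le\sqrt n\|A\|+\|A\|_F.\tag{6}$$

**Lemma 3.** Let $Z'$ be an independent copy of $Z$, and let $S_\theta$ be the sample covariance matrix built from $Z_\theta=Z\cos\theta+Z'\sin\theta$. There is $L=L(\beta)$ such that, for $n\ge n_*$, the event
$$\mathcal E=\{S_\theta\in\mathcal N_L(\Sigma)\text{ for all }\theta\in[0,\pi/2]\}$$
has probability at least $1-\beta/3$.

*Proof:* Split the rows after index $\min(p,\lfloor n/2\rfloor)$. Apply the singular value bound on a fixed fine grid of angles. It shows that the upper block of $Z_\theta/\sqrt n$ has singular values in $[1/5,2]$ for all $\theta$, with probability at least $1-Ce^{-cn}$. By Lemma 1(b), (6) and Gaussian concentration, the lower block of $X_\theta$ has norm at most $8\sqrt\tau$ for all $\theta$, with probability of the same form. The triangle inequality then gives
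$$\|X_\theta^Tw\|+\sqrt\tau\|w\|\asymp\|\Sigma^{1/2}w\|+\sqrt\tau\|w\|\quad\text{for all }w.$$
This is (1). Since $S_\theta$ has rank at most $n$, it also gives $\tau(S_\theta)\le C\tau$.

By [10, Corollary 2], if a Gaussian covariance matrix has norm at most $1$ and trace $T$, its sample version has error at most $C(\sqrt{(T+u)/n}+(T+u)/n)$ with probability at least $1-e^{-u}$, for $u\ge1$. Apply this to the stacked data $(\Sigma+s_j)^{-1/2}X$ and $(\Sigma+s_j)^{-1/2}X'$, with $T=2N(s_j)$ and $u=Cj$. The matrix in (2) for $S_\theta$ is a compression of the stacked error. Lemma 1(c) and a union bound over $j$ complete the proof. ∎

**Lemma 4.** Let $(b_{jk})$ be a symmetric nonnegative array. Let $m_j$ be positive integers, no value occurring more than twice. If
$$\sum_kb_{jk}^2+(\log m_j)\max_kb_{jk}^2\le R^2\quad\text{for all }j,$$
then $\mathbb E\|(b_{jk}\Gamma_{jk})\|\le CR$ for independent standard Gaussian variables $\Gamma_{jk}$.

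*Proof:* Latała, van Handel and Youssef [18, Theorem 1.1] consider symmetric matrices with independent centered Gaussian entries of standard deviations $b_{jk}$. They bound the expected norm by
$$C\max_j\Big(\sum_kb_{jk}^2\Big)^{1/2}+C\max_ib_i^*\sqrt{\log i},$$
where $b_i^*$ is the $i$th largest row maximum. Apply this to the symmetric dilation of our matrix. Among any $i$ rows of the dilation, one has $m_j\ge i/4$. ∎

## Appendix B: Proof of Theorem 1

The constants $L_0,\dots,L_5$ below depend only on the constant $L$ of Lemma 3. We then choose $K$ large in terms of them. Call $S$ *good* if $S\in\mathcal N_L(\Sigma)$.

**Step 1: Coarse location of the eigenvalues.** Take a principal submatrix of a good $S$. Match its eigenvalues, in order, with those of the corresponding submatrix of $\Sigma$. If $\mu$ is matched with $\sigma_j$, then (1), (2) and the min–max principle give
$$L^{-1}s_j\le\mu+\tau\le2Ls_j,\qquad|\mu-\sigma_j|\le L\delta_k(\sigma_j+s_k)\quad(k\le q).\tag{7}$$

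Put $\bar\lambda_j=\max(\lambda_j,\tau/4)$ and $\psi=\max(\phi,\tau)$. Since $\phi(t)\le4t$, we have $\psi(\lambda_j)=\psi(\bar\lambda_j)$. By (7) and Lemma 1, there is $L_0$ such that
$$\bar\lambda_j\in W_j(L_0)\quad(j\le q),\qquad\tau/4\in W_i(L_0)\quad(n/2<i\le q).\tag{8}$$
The same results show that $\eta(t)$ is at most a constant times $\delta_j$ when $t$ is within a constant factor of $s_j$. By (5), $\log\psi$ is Lipschitz in $\log t$ with an absolute constant. Moreover, for some $L_1$,
$$\psi\big(W_j(L_0+1)\big)\subset\operatorname{int}U_j,\qquad U_j:=W_j(L_1).\tag{9}$$
We require $K\ge L_1+1$. We also take $K$ large enough that $U_j\cap U_k\ne\emptyset$ implies $s_k\in W_j$.

**Step 2: Smoothing $g$.** Start with $J=\{1,\dots,q\}$. Repeatedly remove an index $j$ minimizing $v_j(\log|J|)$, and set $m_j=\min(j,|J|)$ just before its removal. Then $v_j(\log m_j)\le V$ for every $j$, and no value of $m_j$ occurs more than twice. By Lemma 1(c),
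$$\epsilon_j:=\min\left\{\delta_j,\sqrt{(d_j+\log m_j)/n}\right\}\asymp\sqrt{(d_j+\log m_j)/n}.$$
Since $\omega_j$ is subadditive and $\omega_j(\epsilon_j)\le V$,
$$|g(x)-g(y)|\le V\big(1+|x:y|/\epsilon_j\big)\qquad(x,y\in W_j).\tag{10}$$

If $\tau>0$, then $s_q\in[\tau,4\tau]$ and $\delta_q^2\ge1/32$. For any prescribed constant $L'\ge8$, a large $K$ therefore gives $[\tau,L'\tau]\subset W_q$. Lemma 1(b) then gives $d_q\ge n/8$, so that
$$|g(x)-g(y)|\le CV\qquad(x,y\in[\tau,L'\tau]).\tag{11}$$

On $\bigcup_jU_j$, let $\epsilon(t)=\max\{\epsilon_j:t\in U_j\}$. For $x,y$ in the same connected component, define
$$\Lambda(x,y)=\left|\int_x^y\frac{dt}{t\epsilon(t)}\right|.$$
Suppose that $\Lambda(x,y)\le1$. Among the $U_j$ meeting the interval between $x$ and $y$, choose the one with the largest $\epsilon_j$. Then $|x:y|\le\epsilon_j\le\delta_j$, so $x,y\in W_j$ and $|g(x)-g(y)|\le V$. By subdivision, $|g(x)-g(y)|\le V(1+\Lambda(x,y))$ throughout each component.

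Define $\tilde g(x)=\inf_y\{g(y)+V\Lambda(x,y)\}$, with $y$ in the component of $x$. Then
$$g-V\le\tilde g\le g,\qquad|\tilde g(x)-\tilde g(y)|\le\frac V{\epsilon_j}|x:y|\quad(x,y\in U_j).\tag{12}$$
Extend $\tilde g$ to a Lipschitz function on $[0,\infty)$. Put $f=\tilde g\circ\psi$ and $F(Z)=f(S)$. Note that $f$ depends on the sample eigenvalues. For good $S$,
$$\|F(Z)-g(\hat\Sigma)\|\le V+V_0.\tag{13}$$

**Step 3: Divided differences.** Define the symmetric array
$$b_{jk}=c_{jk}+V\rho_{jk}+\frac{V\,1\{U_j\cap U_k\ne\emptyset\}}{\max(\epsilon_j,\epsilon_k)}.$$
The bound $v_j(\log m_j)\le V$, Lemma 1 and the definition of $\epsilon_j$ give
$$\sum_kb_{jk}^2+(\log m_j)\max_kb_{jk}^2\le CnV^2.\tag{14}$$

Let $S$ be good, let $j\ne k$, and let $x\in W_j(L_0)$ and $y\in W_k(L_0)$. We claim that
$$|f(x)-f(y)|\le Cb_{jk}D(x,y).\tag{15}$$
If $|x:y|\le\min(\delta_j,\delta_k)$, then $\psi(x),\psi(y)\in U_j\cap U_k$ by (9), and (12) proves the claim. Otherwise, Lemma 1(d) gives $D(x,y)\ge c/\rho_{jk}$, while $|f(x)-f(y)|\le\Delta_{jk}+V$.

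Write $f_{jk}=(f(\lambda_j)-f(\lambda_k))/(\lambda_j-\lambda_k)$, with $f_{jk}=0$ if $\lambda_j=\lambda_k$. We have $|\lambda_j-\lambda_k|\ge|\bar\lambda_j-\bar\lambda_k|$ and $\lambda_j+\tau\le5\bar\lambda_j$. Hence (8) and (15) imply
$$\sqrt{(\lambda_j+\tau)\lambda_k}\,|f_{jk}|\le Cb_{jk}\qquad(j,k\le q).\tag{16}$$
For $j>q$, we have $q=n$ and $\bar\lambda_j=\tau/4$. By (8), the same bound then holds with $b_{ik}$ on the right, for every $i\in(n/2,n]$ other than $k$. Averaging its square over $i$ and using (14) gives
$$\sqrt{\tau\lambda_k}\,|f_{jk}|\le CV\qquad(k\le q<j).\tag{17}$$

**Step 4: Fluctuations.** We use the rotation argument of Maurey and Pisier [19]. For fixed $\theta$, the matrices $Z_\theta$ and $\dot Z_\theta=dZ_\theta/d\theta$ are independent and standard Gaussian.

The map $F$ is locally Lipschitz near the good set. This follows from Lemma 2 and the fact that a scalar Lipschitz function acts as a Lipschitz map on symmetric matrices in Frobenius norm. Condition on a value of $Z_\theta$ for which $S_\theta$ is good, and drop the subscript. We may assume that the $q$ nonzero eigenvalues are simple and that the derivatives below exist, since this holds almost surely.

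Let $X^Tu_k=\sqrt{\lambda_k}\,w_k$ for $k\le q$. The vectors $\dot Xw_k$ are conditionally independent and centered Gaussian, with covariance $\Sigma/n$. By first-order perturbation theory, in the basis $(u_j)$,
$$\dot F=M+M^T+\operatorname{diag}\Big(\frac d{d\theta}f(\lambda_j)\Big),\qquad M_{jk}=f_{jk}\sqrt{\lambda_k}\,u_j^T\dot Xw_k.$$
The columns of $M$ with $k>q$ vanish. The diagonal term includes the dependence of $f$ on the eigenvalues. We bound three parts separately.

*The first $q$ rows of $M$.* By (1), $\Sigma\preceq L(S+\tau)$. By (16), the covariance of the $k$th column of this block is at most $Cn^{-1}\operatorname{diag}(b_{jk}^2)_{j\le q}$. The columns are independent, so the covariance of the block is dominated by that of $Cn^{-1/2}(b_{jk}\Gamma_{jk})$. Adding an independent centered Gaussian matrix cannot decrease the expected norm. Lemma 4 and (14) therefore bound the expected norm by $CV$.

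*The remaining rows of $M$.* Let $P$ project onto $\ker S$. By (17), these rows have norm at most $CV(n\tau)^{-1/2}\|P\Sigma^{1/2}\Gamma\|$, where $\Gamma$ has columns $\dot Zw_k$. The $i$th eigenvalue of $P\Sigma P$ is at most $\min(L\tau,\sigma_i)$, so its trace is at most $Cn\tau$. By (6), the expected norm is at most $CV$.

*The diagonal.* The $j$th entry vanishes if $\lambda_j<\tau/4$. Otherwise, (5) gives
$$\left|\frac{\partial\log\psi(\lambda_j)}{\partial\lambda_i}\right|\le\frac{C1_{i=j}}{\lambda_j}+\frac C{\hat N(\lambda_j)(\lambda_i+\lambda_j)}.$$
The variables $\dot\lambda_i=2\sqrt{\lambda_i}\,u_i^T\dot Xw_i$ are independent, with variances at most $C\lambda_i(\lambda_i+\tau)/n$. Since $\hat N(\lambda_j)\ge1/2$, the derivative of $\log\psi(\lambda_j)$ is centered Gaussian with variance at most $C/n$. By (12), the $j$th entry is bounded by the absolute value of a centered Gaussian variable of variance at most $CV^2/(1+\log m_j)$. A union bound shows that the expected maximum is at most $CV$.

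Integrating over $\theta$, we obtain
$$\mathbb E\big[\|F(Z)-F(Z')\|\,1_{\mathcal E}\big]\le CV.$$
Markov's inequality, Lemma 3 and Fubini's theorem give a deterministic matrix $A$ and a number $r=CV$ such that $\mathbb P\{\|F-A\|>r\}\le2\beta/3$.

For every diagonal sign matrix $R$, the matrices $RFR$ and $F$ have the same law. The balls of radius $r$ around $A$ and $RAR$ thus each have probability above $1/2$, and so $\|A-RAR\|\le2r$. Averaging over $R$ gives
$$\mathbb P\{\|F-\operatorname{diag}(A_{kk})\|>3r\}\le2\beta/3.\tag{18}$$

**Step 5: Identifying the center.** Fix $k\le p$, and give each index $i$ the weight $\nu_i=(e_k^Tu_i)^2$. These weights sum to one.

**Lemma 5.** With probability at least $1/2$, the matrix $S$ is good and the indices satisfying $|g(\psi(\lambda_i))-g(s_k)|\le CV$ have total weight at least $1/2$.

*Proof:* For good $S$, (1) gives
$$\sum_i\nu_i(\lambda_i+\tau)\le2Ls_k,\qquad\sum_i\frac{\nu_i}{\lambda_i+\tau}\le\frac L{s_k}.$$
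Hence the indices with $s_k/(16L)\le\lambda_i+\tau\le32Ls_k$ have weight at least $7/8$. If $s_k\le L_5\tau$, where $L_5$ is chosen below, (11) with $L'=128LL_5$ proves the lemma.

Suppose that $s_k>L_5\tau$, with $L_5\ge32L$. Then $s_k=\sigma_k$ and $k\le n/2$. By (1) and (2),
$$\sum_i\nu_i\frac{(\lambda_i-\sigma_k)^2}{\lambda_i+\sigma_k}=\|(S+\sigma_k)^{-1/2}(S-\Sigma)e_k\|^2\le2L^3\delta_k^2\sigma_k.$$
Thus the eigenvalues in $T=W_k(L_2)$ have weight at least $3/4$, for a suitable $L_2$. Choose $L_3\ge1$ such that $\eta(t)\le L_3\delta_k$ on $T$ for good $S$.

Let $I=\{j\le p:s_j\in W_k(L_4)\}$. Let $X_I$ denote the rows of $X$ indexed by $I$, and put $G=X_{I^c}^TX_{I^c}$. Let $\mathcal G$ be the event that (7) holds for the principal submatrix indexed by $I^c$. This event contains the good event and is independent of $X_I$.

On $\mathcal G$, suppose that an eigenvalue $\mu\in W_k(L_2+L_3)$ of $G$ is matched with $\sigma_j$, where $j\notin I$. The first part of (7) makes $s_j$ comparable to $s_k$. The second part bounds
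$$|s_j-s_k|\le\tau+|\sigma_j-\mu|+|\mu-s_k|$$
by a constant times $\delta_ks_k$. These constants depend only on $L,L_2,L_3$. For large $L_4$, this forces $j\in I$, a contradiction. Every nonzero eigenvalue of $G$ is therefore at logarithmic distance at least $L_3\delta_k$ from $T$.

Now choose $L_5$ so large that $I\subset[1,n/2]$ and that, for good $S$, we have $\lambda_j\asymp\sigma_k$ for $j\in I$ and $\lambda_j<\min T$ for $j>n/2$. Take $K$ large enough that $|I|\le d_k$ and $\psi(T)\subset W_k$.

For $t\in T$, put $Q(t)=t(t-G)^{-1}$. For good $S$, the gap just established gives $Q(t)=I_n-\kappa_{\eta(t)}(G/t)$. The matrix $X^TX-G$ has rank at most $|I|$, and $\hat N(t)\ge c|I|$. Interlacing and Lemma 2 yield
$$\left|\frac1n\operatorname{tr}Q(t)-1+\chi(t)\right|\le\frac{C|I|}{n\eta(t)}\le C\sqrt{\frac{d_k}n},\qquad\chi(t)\le\frac34.\tag{19}$$

If $\lambda_i\in T$, the equation $X^TXw_i=\lambda_iw_i$ implies $\lambda_i(u_i)_I=X_IQ(\lambda_i)X_I^T(u_i)_I$. Its $k$th coordinate reads
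$$\Big(\lambda_i-\frac{\sigma_k}n\operatorname{tr}Q(\lambda_i)\Big)e_k^Tu_i=\xi(\lambda_i)^T(u_i)_I,\tag{20}$$
where $\xi(t)=X_IQ(t)X_I^Te_k-n^{-1}\sigma_k\operatorname{tr}Q(t)\,e_k$.

On $\mathcal G$, (7) and Lemma 1(c) give $\operatorname{tr}[G(G+t)^{-1}]\le Cn\delta_k^2$. Together with the gap, this gives $\|Q(t)\|_F^2\le Cn$ and $\|tQ'(t)\|_F^2\le Cn/\delta_k^2$. Conditionally on the rows outside $I$, the $j$th coordinate of $\xi(t)$ is centered, with variance at most $2\sigma_j\sigma_k\|Q(t)\|_F^2/n^2$. The analogous bound holds for $\xi'(t)$. Since $T$ has logarithmic length $2L_2\delta_k$, the variable
$$Y=\|\xi(\min T)\|+\int_T\|\xi'(t)\|\,dt$$
satisfies $\mathbb E[Y1_{\mathcal G}]\le C\sigma_k\sqrt{d_k/n}$.

Write $\xi(\lambda_i)=\xi(\min T)+\int_T1_{t\le\lambda_i}\xi'(t)\,dt$. The inequalities of Minkowski and Bessel give
$$\sum_{\lambda_i\in T}\big(\xi(\lambda_i)^T(u_i)_I\big)^2\le Y^2.$$
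By Markov's inequality, with probability at least $1/2$, the matrix $S$ is good and $Y\le C\sigma_k\sqrt{d_k/n}$. On this event, (19) and (20) imply
$$\sum_{\lambda_i\in T}\nu_i(\phi(\lambda_i)-\sigma_k)^2\le C\sigma_k^2d_k/n.$$
Indices of total weight at least $1/2$ therefore satisfy $\psi(\lambda_i)\in W_k$ and $|\psi(\lambda_i):s_k|\le C\epsilon_k$. Inequality (10) completes the proof. ∎

Choose an outcome for which the event in Lemma 5 holds and $\|F-\operatorname{diag}(A_{kk})\|\le3r$. One exists by (18). For this outcome,
$$\sum_i\nu_i(f(\lambda_i)-A_{kk})^2=\|Fe_k-A_{kk}e_k\|^2\le9r^2.$$
By Lemma 5 and (12), $|A_{kk}-g(s_k)|\le CV$. This is a deterministic inequality, so it holds for all $k$ without a union bound. Also, $|g(s_k)-g(\sigma_k)|\le V_0$. Combining these bounds with (13), (18) and Lemma 3 proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

We use the methods of Le Cam, Fano and Assouad [20, Chapter 2]. In particular, Theorems 2.2 and 2.5 there imply the following statement.

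**(T)** Suppose that $M\ge1$, that the targets under laws $P_0,\dots,P_M$ are pairwise at least $2r$ apart, and that $\mathrm{KL}(P_i\|P_0)\le\log(2M)/32$ for all $i$. Then every estimator has error at least $r$ with probability at least $1/4$ under one of these laws.

Below, $c_0$ is a sufficiently small constant.

**Admissible alternatives.** Each of the first four constructions starts from
$$\Sigma_0=\operatorname{diag}(y_1,\dots,y_q,\sigma_{q+1},\dots,\sigma_p),\qquad|y_k:s_k|\le C\delta_k,$$
where $y_k=s_k$ unless specified. The alternatives have the form $\Sigma_0^{1/2}(I+E)\Sigma_0^{1/2}$ with $\|E\|\le1/2$. They satisfy (1) and the condition on $\tau(\cdot)$ for a large constant $K'$. The divergence between the sample laws of two such alternatives is at most $Cn\|E-E'\|_F^2$.

It remains to check (2). Consider a perturbation of norm at most $C\delta_js_j$, supported on coordinates with $s_k\asymp s_j$. At $t=s_i$, its contribution to (2) is at most
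$$C\delta_js_j/(s_j+t)\le C\delta_i,\tag{21}$$
by Lemma 1(a). Applied to each diagonal entry, this covers $\Sigma_0-\Sigma$.

For an antisymmetric matrix $A$ supported on the first $q$ coordinates, put $B_t=(\Sigma_0+t)^{-1/2}A(\Sigma_0+t)^{1/2}$. Then
$$\begin{aligned}E_t&:=(\Sigma_0+t)^{-1/2}(e^A\Sigma_0e^{-A}-\Sigma_0)(\Sigma_0+t)^{-1/2}\\&=\int_0^1e^{uB_t}(B_t+B_t^T)e^{uB_t^T}\,du.\end{aligned}\tag{22}$$
Direct calculation gives $\|B_t\|_F\le\|B_0\|_F$ and, with Lemma 1(d),
$$(B_t+B_t^T)_{jk}^2=A_{jk}^2D(y_j,y_k)^2\frac{y_jy_k}{(y_j+t)(y_k+t)}\le C\frac{A_{jk}^2}{\rho_{jk}^2}\frac{s_k}{s_k+t}.\tag{23}$$

**Case 1: An unresolved eigenvalue.** Fix $j$. By subadditivity, there are $x,y\in W_j$ with
$$|x:y|\le c_0\sqrt{d_j/n},\qquad|g(x)-g(y)|\ge c\,\omega_j(\sqrt{d_j/n}).$$
Set $y_k=x$ on the $d_j$ coordinates with $s_k\in W_j$. In their span, choose $M\ge1$ unit vectors $w_i$ with $|w_i^Tw_l|\le1/2$ for $i\ne l$ and $\log(2M)\ge cd_j$. The alternatives $\Sigma_0+(y-x)w_iw_i^T$ are admissible by (21). Their divergences from $\Sigma_0$ are at most $Cc_0^2d_j$. Their targets and $g(\Sigma_0)$ are pairwise at least $|g(x)-g(y)|/2$ apart. Statement (T) gives the lower bound $c\,\omega_j(\sqrt{d_j/n})$.

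**Case 2: An unknown eigenvector.** Fix $j$. Each $\Delta_{jk}$ equals either $\sup_{W_j}g-\inf_{W_k}g$ or $\sup_{W_k}g-\inf_{W_j}g$. Classify the indices $k\ne j$ by this alternative and by whether $s_k/s_j\in[1/2,2]$. One of the four classes, $\mathcal K$, carries at least a quarter of $\sum_kc_{jk}^2$. Choose $y_j\in W_j$ and $y_k\in W_k$ such that $|g(y_j)-g(y_k)|\ge\Delta_{jk}/2$ for all $k\in\mathcal K$.

For a sign vector $\zeta$, put
$$w_\zeta=\frac{c_0}{\sqrt n}\sum_{k\in\mathcal K}\zeta_k\rho_{jk}e_k,\qquad R_\zeta=\exp(w_\zeta e_j^T-e_jw_\zeta^T),\qquad\Sigma_\zeta=R_\zeta\Sigma_0R_\zeta^T.$$
Let $a=\delta_j$ if the class has $s_k/s_j\in[1/2,2]$, and $a=1$ otherwise. In either case, $|\mathcal K|\le Cna^2$. The nonzero entries of $B_0$ are at most $Cc_0/(a\sqrt n)$ in absolute value, and those of $B_0+B_0^T$ are at most $Cc_0/\sqrt n$. Hence $\|B_0\|_F\le Cc_0$ and $\|B_0+B_0^T\|_F\le Cc_0a$.

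By (22), (23) and Lemma 1(c), we have $\|E_0\|\le1/2$ and $\|E_{s_i}\|\le C\delta_i$. Thus $\Sigma_\zeta$ is admissible. By (22), flipping one sign changes $E_0$ in Frobenius norm by at most
$$\frac{Cc_0}{\sqrt n}+\frac{Cc_0}{a\sqrt n}\,c_0a\le\frac{Cc_0}{\sqrt n}.$$
Neighboring sample laws are therefore within total variation distance $1/2$.

To compare the targets, put $H=g(\Sigma_0)-g(y_j)I$, so that $He_j=0$. Neither $\varphi=\|w_\zeta\|$ nor $h=\|Hw_\zeta\|$ depends on $\zeta$. Lemma 1(d) gives $\varphi\le1/2$, and
$$R_\zeta e_j=e_j\cos\varphi+\frac{\sin\varphi}{\varphi}w_\zeta.$$
For $z\perp e_j$, the vector $R_\zeta^Tz$ equals $z-\varphi^{-2}(1-\cos\varphi)w_\zeta w_\zeta^Tz$ plus a multiple of $e_j$. Applying the difference of the targets to $R_{\zeta'}e_j$ gives
$$\begin{aligned}\|g(\Sigma_\zeta)-g(\Sigma_{\zeta'})\|&\ge\|HR_\zeta^T(R_{\zeta'}-R_\zeta)e_j\|\\&\ge\frac{\sin\varphi}{\varphi}\left(\|H(w_{\zeta'}-w_\zeta)\|-\varphi^2h\right).\end{aligned}\tag{24}$$

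Assume $h>0$, since otherwise there is nothing to prove. Draw $\zeta$ uniformly, and let $\hat\zeta$ index a target closest to $\hat G$. Each sign of $\hat\zeta$ is wrong with probability at least $1/4$. The variable $\|H(w_{\hat\zeta}-w_\zeta)\|^2/(4h^2)$ lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. On that event, (24) shows that the error of $\hat G$ is at least
$$ch\ge c\Big(\sum_kc_{jk}^2/n\Big)^{1/2}.$$

**Reduction.** Cases 1 and 2 give the lower bound $cV_*$, where $V_*=\max_jv_j(0)$. Let $J$ attain the maximum in (4), and put $M=|J|$. Since $v_j(u)\le(2+\sqrt u)v_j(0)$, we may assume that $V_*\le V/4$ and that $M$ exceeds a large constant. By subadditivity, at least half of the indices in $J$ then satisfy the same one of the inequalities
$$\omega_j\big(\sqrt{(\log M)/n}\big)\ge V/4,\qquad\max_kc_{jk}\sqrt{(\log M)/n}\ge V/4.\tag{25}$$

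**Case 3: Many eigenvalues.** Suppose that it is the first. For each such $j$, choose $y_j,y_j'\in W_j$ with $|y_j:y_j'|\le c_0\sqrt{(\log M)/n}$ and $|g(y_j)-g(y_j')|\ge cV$. Let alternative $j$ replace $y_j$ by $y_j'$. These alternatives are admissible, their targets are $cV$ apart, and their divergences from $\Sigma_0$ are at most $Cc_0^2\log M$. Statement (T) gives the lower bound $cV$.

**Case 4: Many pairs of eigenvectors.** Suppose that it is the second. Join $j$ and $k$ whenever $c_{jk}\sqrt{(\log M)/n}\ge V/4$. This graph has at least $M/4$ edges. Its degrees are at most $\log M$, because $V_*\le V/4$. It therefore has a matching with at least $M/(8\log M)\ge2\sqrt M$ edges. Discard those with an endpoint at most $\sqrt M$. At least $\sqrt M$ edges remain, and Lemma 1(c) gives $\log M\le Cn\delta_j^2$ at each of their endpoints.

For each remaining edge, choose $y_j\in W_j$ and $y_k\in W_k$ with $|g(y_j)-g(y_k)|\ge\Delta_{jk}/2$. Its alternative rotates $\Sigma_0$ in the plane $(e_j,e_k)$ through the angle $c_0\rho_{jk}\sqrt{(\log M)/n}$. Here $\|B_0\|_F\le Cc_0$, so (22), (23) and Lemma 1(a) give
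$$\|E_0\|_F^2\le Cc_0^2\frac{\log M}n,\qquad\|E_{s_i}\|^2\le C\delta_k^2\frac{s_k}{s_k+s_i}\le C\delta_i^2.$$
The alternatives are thus admissible. Their targets differ from $g(\Sigma_0)$ in disjoint blocks, each by at least $cV$ in norm. Statement (T) again gives $cV$. This proves the first assertion.

**Case 5: The noise floor.** If $p\le n/2$, then $V_0=0$. Let $p\ge2n$, and choose $x\in[0,\tau]$ with $|g(x)-g(\tau)|\ge V_0/2$. On the coordinates $n/2<j\le2n$, replace $\Sigma$ by $\tau I-(\tau-x)ww^T$, where $w$ is a uniformly random unit vector. By Lemma 1(b) and (c), the resulting matrix lies in $\mathcal N_{K'}(\Sigma)$.

The data on these coordinates can be written as $Y=\sqrt\tau\,(I-(1-a)ww^T)\Gamma$, where $a=\sqrt{x/\tau}$ and $\Gamma$ is standard Gaussian with $n+2$ columns. Let $P$ project onto $\ker Y^T$. If $z\in\ker\Gamma^T$, then $ww^Tz+a(I-ww^T)z$ lies in $\ker Y^T$, and its angle with the line through $w$ is no larger than that of $z$. Hence $\|Pw\|^2$ is at least the squared projection of $w$ onto $\ker\Gamma^T$, which tends to $1/3$ in probability.

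Obtain $w'$ from $w$ by a uniformly random orthogonal transformation of $\ker Y^T$. The joint law of $(w,Y)$ is orthogonally invariant, and this transformation fixes $Y$. Therefore $(w',Y)$ has the same law as $(w,Y)$. For large $n$, with probability at least $1/2$,
$$|w^Tw'|\le1-\tfrac12\|Pw\|^2\le\tfrac78.$$
On this event, the targets for $w$ and $w'$ are at least $V_0/5$ apart. The estimator sees the same data for both. It consequently has error at least $V_0/10$ with probability at least $1/4$, for some fixed $w$. Taking the larger of the two lower bounds completes the proof. ∎
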